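# A PERSISTENCE THRESHOLD FOR THE CHEBYSHEV BELLMAN CONSTRAINTS IN DYNAMIC DISCRETE CHOICE DEMAND ESTIMATION

Claude

*Autonomous unpublished manuscript*

Dubé, Fox, and Su (2012) estimate durable-goods demand after replacing the consumer's Bellman equation by finitely many equations in Chebyshev weights. This paper asks how far raising the degree can improve that approximation. Prices are independent Gaussian autoregressions with persistence $\rho$, expectations are exact, and the approximation box is fixed and centered at the mean price. With uncorrelated demand and supply shocks, there is a sharp threshold at $\rho=1/\sqrt2$. Below it, the equations have a unique solution at every large degree, and this solution converges geometrically. Above it, the number of solutions tends to infinity along even degrees. The solutions constructed diverge, although their Bellman residuals vanish faster than geometrically on bounded sets. With correlated shocks, such solutions exist along a subsequence of degrees. For one product and uncorrelated shocks, the exact geometric rate below the threshold is $\rho/\sqrt{1-\rho^2}$, and above the threshold no selection of solutions converges geometrically.

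KEYWORDS: Dynamic demand, projection methods, constrained optimization, spurious solutions, lower bounds.

## 1. INTRODUCTION

ESTIMATING DEMAND FOR DURABLE GOODS requires the value that a consumer places on waiting. Dubé, Fox, and Su (2012; hereafter DFS) approximate this value by Chebyshev polynomials on a bounded range of prices, following Judd (1992). Their nested fixed point (NFP) algorithm finds the weights by iterated least squares. Their mathematical program with equilibrium constraints (MPEC), based on Su and Judd (2012), treats the weights as variables subject to the approximate Bellman equation.

For static demand, Proposition 4 of DFS shows that NFP and MPEC have equivalent first-order conditions. The argument needs constraints with a unique solution and a nonsingular Jacobian. One might expect the Chebyshev constraints to acquire both properties at high degree. The Bellman operator is a contraction, and polynomials approximate its fixed point faster than geometrically. Gaussian prices, however, leave every bounded range, so the polynomial is also evaluated where it was never fitted.

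The first objective of this paper is to determine when the constraints are well posed. Throughout, expectations are exact and the box is fixed and centered at the mean price. With uncorrelated shocks and persistence $\rho<1/\sqrt2$, the projected operator is a contraction at every large degree. With $\rho>1/\sqrt2$, the constraints have arbitrarily many spurious solutions, under which the consumer almost never buys. This occurs along a sequence of degrees for every taste vector, discount factor, number of products, and box width, and it allows correlated shocks. It therefore covers the price and shock processes in Appendix B.2 of DFS, where $\rho=0.8$.

The second objective is a lower bound that no solver can avoid. For one product and uncorrelated shocks, the error below the threshold has exact geometric rate $\rho/\sqrt{1-\rho^2}$, whatever the width of the box. Above the threshold, even the most accurate solution at each degree does not converge geometrically.

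Later work on the error bounds of DFS, such as Lee and Seo (2016), concerns the tolerance of the share inversion. Closer to this paper is the literature on projected Bellman equations. These are known to be well posed when the approximation operator is nonexpansive (Pál and Stachurski (2013)). In stopping problems, they are also well posed when the projection is orthogonal under the stationary distribution (Tsitsiklis and Van Roy (1999)). The Chebyshev projection has neither property. Kristensen, Mogensen, Moon, and Schjerning (2021) develop sieve theory for dynamic discrete choice on a compact state space, and note that a given sieve need not deliver a unique solution. Divergence and nonexistence are known from finite-state examples with a fixed basis (Tsitsiklis and Van Roy (1996), de Farias and Van Roy (2000)). Here, by contrast, one standard model is held fixed while its standard basis is refined. I know of no earlier threshold or matching lower bound in this setting.

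Sections 2 and 3 describe the model and the constraints. Section 4 treats low persistence, Section 5 gives the spurious solutions, and Section 6 gives the lower bound. Section 7 concludes. All proofs are in Appendix A.

## 2. THE DYNAMIC DEMAND MODEL

Consider one consumer type in the model of DFS (Section 8.1), with $J$ products. As in their experiments, prices have a common persistence $\rho\in(0,1)$ and no cross lags. Measure each price from its long-run mean, in units of the innovation's standard deviation. If the current price vector is $x\in\mathbb R^J$, the next one is
$$y=\rho x+Z,\qquad Z\sim N(0,I).$$

Product $j$ yields $u_j(y)+\xi_j$ plus a logit shock, where $u_j(y)=\beta_j-\alpha y_j$ and $\alpha>0$. The pairs $(Z_j,\xi_j)$ are centered Gaussian and independent across products and periods. The demand shock $\xi_j$ has standard deviation $\sigma_\xi>0$ and correlation $\gamma\in(-1,1)$ with $Z_j$. For a discount factor $\delta\in(0,1)$, the Bellman operator for the value of waiting is
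$$\Gamma v(x)=\delta\,\mathbb E\log\Big(e^{v(y)}+\sum_{j=1}^J e^{u_j(y)+\xi_j}\Big).$$

Write $Pf(x)=\mathbb Ef(\rho x+Z)$, and set
$$s=(1-\rho^2)^{-1/2},\qquad \lambda=\rho s .$$
The stationary price distribution is $\nu=N(0,s^2I)$. Note that $\lambda>1$ exactly when $\rho>1/\sqrt2$.

Since $|\Gamma v-\Gamma v'|\le\delta P|v-v'|$, the operator is a contraction on $L^1(\nu)$. Iterating from zero shows that its fixed point $v^*$ is nonnegative and Lipschitz. When $J=1$, its Lipschitz constant is at most $\delta\rho\alpha$.

## 3. THE CHEBYSHEV CONSTRAINTS

Fix a box $\mathcal B=[-h,h]^J$ with $h>0$. Let $\mathcal P_N$ be the polynomials of degree less than $N$ in each coordinate. In each coordinate, take as nodes the zeros of the Chebyshev polynomial $T_{N'}(x/h)$, for any $N'=N'(N)\ge N$. Let $\Pi$ be the least squares projection onto $\mathcal P_N$ on the product grid. The same symbols $\Pi$, $P$, and $\nu$ denote the one-coordinate versions.

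With this basis, the Galerkin conditions in Appendix C of DFS are
$$v=\Pi\Gamma v,\qquad v\in\mathcal P_N. \tag{1}$$
The case $N'=N$ is collocation. NFP iterates $v\mapsto\Pi\Gamma v$, and MPEC imposes (1) as a constraint. The expectation in $\Gamma$ is exact, as in the residual function (17) of DFS.

Below, $C$ and $c$ are positive constants that may change from line to line but do not depend on $N$ or $N'$. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 4. A THEORETICAL ANALYSIS OF THE CONSTRAINTS

### 4.1. Error From Extrapolation

Work in one coordinate. Let $\phi$ be the standard normal density, and let $k_y(x)=\phi(y-\rho x)$ be the transition density. Define
$$t=t(x)=\frac{\rho x}{\sqrt N},\qquad \bar t=\frac{\rho\max(|x|,h)}{\sqrt N},\qquad E(x)=\frac{e^{N/2}\,\bar t^{\,N}}{1+\bar t}.$$
Let $\chi_\tau$ be the indicator of $|t|\le(1-1/N)\tau$.

**LEMMA 1:** *Let $\tau\in[1/2,1]$, and let $f$ be entire with $|f(z)|\le M$ for $|z|\le\tau\sqrt N/\rho$. For large $N$, the following holds on $\mathbb R$, with $C$ independent of $f$ and $\tau$:*
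$$|\Pi f-\chi_\tau f|\le CNM\tau^{-N}e^{-N/2}E .$$
*In particular, for every real $y$,*
$$|\Pi k_y-\chi_1k_y|\le CNe^{-y^2/4}E. \tag{2}$$

On bounded sets, $E\le(C/N)^{N/2}$. Its Gaussian averages are far larger. For fixed $\sigma>0$, Stirling's formula gives
$$\mathbb E\,E(\sigma Z)\asymp(\rho\sigma)^N. \tag{3}$$
Under the stationary distribution, this average is of order $\lambda^N$. That is the source of the threshold.

### 4.2. Ensuring a Unique Solution

**THEOREM 2:** *Suppose $\rho^2<(1-\gamma^2)/(2-\gamma^2)$, which for $\gamma=0$ means $\rho<1/\sqrt2$. There is an $N_0$, depending only on $(\rho,\gamma,\delta,h,J)$, such that for $N\ge N_0$:*

(i) *The system (1) has exactly one solution $v_N$, and iteration of $\Pi\Gamma$ converges to it from every starting polynomial.*

(ii) *The Jacobian of $v\mapsto v-\Pi\Gamma v$ is nonsingular throughout $\mathcal P_N$.*

(iii) $\sup_{\mathcal B}|v_N-v^*|\le e^{C\sqrt N}\big(\lambda/\sqrt{1-\gamma^2}\big)^N$.

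Parts (i) and (ii) are the properties needed to eliminate the Chebyshev weights from MPEC by the implicit function argument in Proposition 4 of DFS.

## 5. SPURIOUS SOLUTIONS UNDER PERSISTENT PRICES

Call an infinite set of odd integers *admissible* if $\gamma\sigma_\xi\sqrt N\to0$ modulo $2\pi$ along it. If $\gamma=0$, the set of all odd integers is admissible. An admissible set exists for every $\gamma$, because $\sqrt{N+2}-\sqrt N\to0$. Odd $N$ corresponds to even degree.

**THEOREM 3:** *Suppose $\rho>1/\sqrt2$. Fix any values of the other parameters, an admissible set, and an integer $K$. For every sufficiently large $N$ in that set, (1) has at least $K$ distinct solutions $v$ such that*
$$\min_{x\in\mathbb R^J}v(x)=JN\log\lambda+O(\log N).$$
*On every fixed bounded set, each of them satisfies $|v-\Gamma v|\le(C/N)^{N/2}$.*

For $\gamma=0$, the condition of Theorem 2 is therefore sharp, apart from the boundary point.

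At any given prices and demand shocks, these solutions imply purchase probabilities of at most $\lambda^{-JN}N^{O(1)}$. Thus the MPEC constraints allow a consumer type to be switched off, whatever its tastes. Checking the Bellman residual between the nodes, or on a larger fixed box, does not reveal the error. For $J=2$ and $\rho=0.8$, the spurious value of waiting is at least about $2N\log(4/3)$.

The idea is as follows. If $v$ is large and has a unique minimum, purchases occur only very near that minimum. The projection turns this small option value into a polynomial that is large far outside $\mathcal B$. For suitably placed minima, that polynomial is positive everywhere. When $\lambda>1$, its discounted expectation is large enough to sustain $v$. The limiting shape solves $b=\delta Pb$, like the intrinsic bubbles of Froot and Obstfeld (1991).

## 6. A LOWER BOUND FOR ALL SOLUTIONS

A researcher might try to discard the spurious solutions. The next result limits what any such selection can achieve. Let $J=1$ and $\gamma=0$, and define
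$$\operatorname{err}_N=\inf\Big\{\sup_{\mathcal B}|v-v^*| : v\text{ solves (1)}\Big\},$$
with $\inf\emptyset=\infty$.

**THEOREM 4:** *Let $J=1$ and $\gamma=0$, with any values of the other parameters.*

(i) *If $\rho<1/\sqrt2$, then $\limsup_N\operatorname{err}_N^{1/N}=\rho/\sqrt{1-\rho^2}$.*

(ii) *If $\rho>1/\sqrt2$, then $\limsup_N\operatorname{err}_N^{1/N}\ge1$.*

The basis itself approximates $v^*$ much better. Here $v^*=\delta PF$ for a function $F$ of linear growth. Integrating (2) against $F$ and using $(1-\chi_1)(1+|x|)\le CE$ gives, for every $\rho$,
$$|\Pi v^*-v^*|\le CNE. \tag{4}$$
So $\mathcal P_N$ contains a polynomial within $(C/N)^{N/2}$ of $v^*$ on $\mathcal B$. The loss in Theorem 4 comes from imposing (1), and it applies equally to NFP and MPEC.

## 7. CONCLUSIONS

In the Gaussian durable-goods model, price persistence determines what a higher Chebyshev degree can deliver. With uncorrelated shocks, uniqueness at all large degrees holds below $1/\sqrt2$ and fails above it. With one product, geometric convergence ends at the same point.

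The results are asymptotic in the degree. They concern exact solutions, exact expectations, and a fixed centered box. DFS used a low degree, three-node quadrature, and a data-dependent price range, so the theorems do not show that their reported estimates are wrong. Nor do they show that the likelihood favors a spurious solution. Uniqueness is left open for $(1-\gamma^2)/(2-\gamma^2)\le\rho^2\le1/2$.

## APPENDIX A: PROOFS

Throughout, $N$ is large. Three groups of classical facts are used.

**(F1) Chebyshev series** (see Trefethen (2013)). Write an entire function as $f(x)=\sum c_nT_n(x/h)$, and let $S_Nf$ be the sum over $n<N$. Put $w(x)=1$ for $|x|\le h$ and $w(x)=(|x|+\sqrt{x^2-h^2})/h$ otherwise, so that $|T_n(x/h)|\le w(x)^n$. If $|f|\le M$ on $|z|\le a$ with $a>h$, then $|c_n|\le2Mw(a)^{-n}$. By aliasing and discrete orthogonality, $\Pi$ sends each $T_n$ to zero or to $\pm T_{n'}$ with $n'<N$. Hence
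$$|\Pi f-S_Nf|\le w^{N-1}\sum_{n\ge N}|c_n|.$$

**(F2) Hermite polynomials** (Szegő (1975, Section 8.22), Indritz (1961)). The monic orthogonal polynomials for $\phi$ satisfy $|He_n(z)|\le\sqrt{n!}\,e^{z^2/4}$ on $\mathbb R$. Uniformly on bounded real sets,
$$He_n(z)\phi(z)/\sqrt{n!}=c_*n^{-1/4}e^{-z^2/4}\big[\cos(\sqrt n z-n\pi/2)+o(1)\big],$$
where $c_*>0$ is an absolute constant.

**(F3) Composition** (Pólya (1926)). If $g$ and $W$ are nonconstant entire functions and $g\circ W$ has finite order, then $W$ is a polynomial or $g$ has order zero.

### A.1. Extrapolation and Uniqueness

PROOF OF LEMMA 1: Put $a=\tau\sqrt N/\rho$ and $b=\bar t/\tau$. Then $w(x)/w(a)\le b$ for $|x|\le a$, and $w(x)/w(a)\le(1+C/N)b$ for all $x$. By (F1), $|\Pi f-S_Nf|\le CMb^N/(1+b)$.

If $b\le1-1/N$, then $|f-S_Nf|\le2MNb^N$. Otherwise, $|S_Nf|\le CMNb^{N-1}$. This proves the first bound.

For $y=Y\sqrt N$ and $\rho z=\tau\sqrt Ne^{i\omega}$,
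$$|k_y(z)|=(2\pi)^{-1/2}\exp\big\{N\big[\tau^2/2-Y^2/4-(Y/2-\tau\cos\omega)^2\big]\big\}. \tag{5}$$
Taking $\tau=1$ gives (2). Q.E.D.

PROOF OF THEOREM 2: Put $r=\rho/\sqrt{1-\gamma^2}$ and $\sigma^2=2-\gamma^2$. The hypothesis gives $r\sigma<1$ and $s<\sigma$. In this proof, define $k$ and $E$ with $r$ in place of $\rho$.

In each coordinate, write $\xi=\sigma_\xi\zeta$ and $y=\gamma\zeta+\sqrt{1-\gamma^2}\,z$. Given $x$, the pair $(\zeta,z)$ has density $\phi(\zeta)k_z(x)$. Applying (2) to each factor $k_z$ gives
$$|\Pi\Gamma v-\Pi\Gamma v'|\le\delta(P+L)^{\otimes J}|v-v'|,\qquad Lf=CN\,\mathbb E[f(\sigma Z)]\,E. \tag{6}$$

Fix $a>1$ with $\delta a^J<1$, and set $U=\sum_{k\ge0}a^{-k}P^kE$. Then $PU\le aU-E$. Because $s<\sigma$, a price started from $N(0,\sigma^2)$ has variance at most $\sigma^2$ at all dates. So (3) gives $LU\le CN(r\sigma)^NE\le E/2$, and
$$(P+L)U\le aU-E/2 .$$

By (6), $\Pi\Gamma$ is a contraction of modulus $\delta a^J$ in the norm $\sup_x|v(x)|/\prod_jU(x_j)$. This norm is finite on $\mathcal P_N$, since $U\ge E$. Parts (i) and (ii) follow. No constant so far depends on $(\alpha,\beta,\sigma_\xi)$.

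For (iii), set $U_1(x)=|x|+1/(a-1)+N^2U(x)$. The last display gives $(P+L)U_1\le aU_1$. Hence the function
$$\Psi(x)=\sum_iU(x_i)\prod_{j\ne i}U_1(x_j)$$
satisfies $(P+L)^{\otimes J}\Psi\le a^J\Psi$. By (2),
$$\int(1+|z|)\,|\Pi k_z-k_z|\,dz\le CNE,\qquad \int(1+|z|)(|\Pi k_z|+k_z)\,dz\le CU_1 .$$

The integrand in $\Gamma v^*$ has linear growth. Replacing the kernels by their projections one coordinate at a time therefore gives $|\Pi v^*-v^*|\le CN\Psi$. Now apply (6) to $v_N$ and $v^*$, in the supremum norm weighted by $\Psi$. The result is
$$|v_N-v^*|\le CN\Psi. \tag{7}$$

On $[-h,h]$, Minkowski's inequality gives
$$U\le C\big(r\sqrt{e/N}\big)^N\,\mathbb E(h+s|Z|)^N\le e^{C\sqrt N}(rs)^N.$$
Since $rs<1$, $U_1$ is bounded there. This proves (iii). Q.E.D.

### A.2. Spurious Solutions

The construction needs the sign of the projected kernel as well as its size. Define the phase $\vartheta(y)=\sqrt Ny-(N-1)\pi/2$.

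**LEMMA 5:** *Let $\lambda>1$ and let $N\to\infty$ through odd integers. Let $y^\circ=y^\circ_N$ be bounded, with $\vartheta(y^\circ)\to0$ modulo $2\pi$. Put $p=\Pi k_{y^\circ}$ and $m(x)=x^{N-1}/\mathbb E(sZ)^{N-1}$.*

(i) *We have $p\ge cN^{-1/2}E$ and $\int p\,d\nu\asymp N^{-1/2}\lambda^N$. The normalized polynomial $\hat p=p/\int p\,d\nu$ satisfies*
$$cm\le\hat p\le C\big(m+\sqrt N\lambda^{-N}\big).$$
*Under $\hat p\,d\nu$, the variable $t$ converges in law to $\pm\lambda$, with equal probabilities.*

(ii) *The ratio $\varrho(G,x)=\Pi k_{y^\circ+G/\sqrt N}(x)/p(x)$ satisfies $|\varrho|\le Ce^{3|G|}$ on $\mathbb R^2$. Uniformly in $x\in\mathbb R$ and bounded $G$,*
$$\varrho(G,x)=a\,e^{tG}+(1-a)\Big(\cos G-\frac{\sin G}{t}\Big)+o(1). \tag{8}$$
*Here $a=a_N(x)\in[0,1]$, with $a=1$ for $|t|\le1/2$ and $a=0$ for $|t|\ge1$.*

PROOF: Let $y$ range over a bounded set. For $|t|\le1/2$, we have $E\le(\sqrt e/2)^N$ and $k_y\ge e^{-N/8-C\sqrt N}$. Since $\log2-1/2>1/8$, (2) gives $\Pi k_y=(1+o(1))k_y$ there.

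For $|t|\ge1/2$, let $\omega_N$ be the monic multiple of $T_N(x/h)$, and put
$$E^*(x)=c_*e^{-\rho^2h^2/4}N^{-1/4}\,\frac{\rho^N\omega_N(x)}{\sqrt{N!}}\,\frac{t}{1+t^2}.$$
Pairing opposite zeros shows that $\omega_N(x)=x^N\exp(O(t^{-2}))$. Thus $E^*$ is even and $E^*\asymp N^{-1/2}E$. I claim that, uniformly for $|t|\ge1/2$,
$$\Pi k_y=k_y+e^{-y^2/4}E^*\Big[\cos\vartheta(y)-\frac{\sin\vartheta(y)}t+o(1)\Big]. \tag{9}$$

We have $k_y^{(n)}(x)=\rho^nHe_n(y-\rho x)\phi(y-\rho x)$. By Rodrigues' formula, the Chebyshev coefficients of $k_y$ for $n\ge1$ are
$$c_n=2(h/2)^n\,\mathbb Ek_y^{(n)}(\zeta_n)/n!,$$
where $\zeta_n$ has density proportional to $(1-\zeta^2/h^2)^{n-1/2}$ on $[-h,h]$. Since $\sqrt n\zeta_n$ converges in law to $N(0,h^2/2)$, (F2) gives
$$c_n=\frac{2c_*(\rho h/2)^n}{n^{1/4}\sqrt{n!}}\,e^{-(y^2+\rho^2h^2)/4}\big[\cos(\sqrt ny-n\pi/2)+o(1)\big].$$
By (F1), $\Pi k_y-S_Nk_y=O(N^{-1/2}E^*)$ for every $N'\ge N$. So it suffices to prove (9) for either truncation or collocation.

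*Large $|t|$.* Fix a large $L$ and let $|t|\ge L$. The last term of $S_Nk_y$ is $e^{-y^2/4}E^*[\cos\vartheta(y)+O(L^{-2})+o(1)]$. The earlier terms are dominated by a geometric series with sum $O(E^*/L)$, and $k_y=o(E^*)$. Hence (9) holds up to an extra error $O(E^*/L)$.

*Bounded $|t|$.* For $|t|\le L$, use collocation at the zeros $x_1,\dots,x_N$ of $\omega_N$. The Hermite–Genocchi formula for the interpolation error reads
$$k_y(x)-\Pi k_y(x)=\frac{\omega_N(x)}{N!}\,\mathbb Ek_y^{(N)}(\zeta),\qquad \zeta=\frac{e_0x+\sum_{i=1}^Ne_ix_i}{\sum_{i=0}^Ne_i},$$
where the $e_i$ are independent standard exponentials.

Since $\sum x_i=0$ and $\sum x_i^2=Nh^2/2$, we have $\mathbb E\zeta^2=O(1/N)$. By the central limit theorem, uniformly for $|t|\le L$,
$$\mathbb Ee^{-i\rho\sqrt N\zeta}=e^{-\rho^2h^2/4}/(1+it)+o(1).$$
Use the expansion in (F2) on the event $|\zeta|\le1$. Use the bound in (F2) on its complement, which has probability $O(1/N)$. Then (9) follows from
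$$\operatorname{Re}\frac{-ie^{i\vartheta}}{1+it}=\frac{\sin\vartheta-t\cos\vartheta}{1+t^2}.$$
As $L$ is arbitrary, the claim is proved.

It follows that $p=(1+o(1))\big(k_{y^\circ}+e^{-(y^\circ)^2/4}E^*1_{\{|t|\ge1/2\}}\big)$. Consequently $p\ge cN^{-1/2}E$, and
$$cN^{-1/2}e^{N/2}t^{N-1}\le p\le C\big(1+N^{-1/2}e^{N/2}t^{N-1}\big).$$
Part (i) follows from Stirling's formula, the concentration of $m\,d\nu$ at $|t|=\lambda$, and the evenness of $E^*$.

For (ii), note that
$$k_{y^\circ+G/\sqrt N}/k_{y^\circ}=\exp\big(tG-y^\circ G/\sqrt N-G^2/(2N)\big),$$
and that $E^*$ is exponentially large for $|t|\ge1$. Together with (9), this gives (8). It also gives the bound on $\varrho$ for $|G|\le\sqrt N$. For larger $|G|$, (2) and (i) give $|\varrho|\le Ce^{2|G|}+CN^{3/2}\le Ce^{3|G|}$. Q.E.D.

PROOF OF THEOREM 3: Write $\Gamma v=\delta Pv+\delta\mathcal Gv$, where
$$\mathcal Gv(x)=\mathbb E\log(1+S),\qquad S=\sum_je^{u_j(y)+\xi_j-v(y)}.$$
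The operator $P$ preserves $\mathcal P_N$, and its eigenvalues there are powers of $\rho$. Hence (1) is equivalent to
$$v=\delta(I-\delta P)^{-1}\Pi\mathcal Gv. \tag{10}$$
The plan is to apply Brouwer's theorem to three variables: the shape of $\Pi\mathcal Gv$, the location of the minimum of $v$, and the height of that minimum.

*Step 1: The domain.* Put $\kappa=\gamma\sigma_\xi$. Fix $i\in\{1,\dots,K\}$, and choose $y^\circ$ with $\vartheta(y^\circ)\in2\pi\mathbb Z$ and $\sqrt Ny^\circ\in[2\pi i,2\pi(i+1))$. By admissibility, Lemma 5 applies at both $y^\circ$ and $y^\circ-\kappa$. Define
$$p_j(x)=\Pi k_{y^\circ-\kappa}(x_j)\prod_{l\ne j}\Pi k_{y^\circ}(x_l).$$
Let $q_0$ be $\sum_je^{\beta_j}p_j$, normalized so that $\int q_0\,d\nu=1$.

Put $a_k=\rho^k\sqrt N$, and let $k_N$ be the index with $a_{k_N}\in(\rho,1]$. Take probability weights $w_k\propto\delta^ke^{-Ja_k^2/2}$ for $k\ge0$. The numbers
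$$d_1=\sum_kw_ka_k/s,\qquad d_2=\sum_kw_ka_k^2/s^2$$
are bounded above and away from zero, as is seen by reindexing the sums by $k-k_N$.

Let $V$ range over $I_N=[\tfrac12JN\log\lambda,\;2JN\log\lambda]$. Then $\sigma^2=N/(Vd_2)$ stays in a fixed interval $[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$. Put $C_0=4e^{J\bar\sigma^2}$.

For a polynomial $q$, define
$$A_j(q)=\int\operatorname{sgn}(x_j)\,q\,d\nu,\qquad A_{jl}(q)=\int\operatorname{sgn}(x_jx_l)\,q\,d\nu .$$
For a small constant $\varepsilon>0$, let $\mathcal K$ be the set of $q\in\mathcal P_N$ with
$$q_0/C_0\le q\le C_0q_0,\qquad\int q\,d\nu=1,\qquad|A_j|\le2\varepsilon,\qquad|A_{jl}|\le2\varepsilon\quad(j\ne l).$$
This set is compact and convex, and it contains $q_0$. The domain is $\mathcal K\times[-\varepsilon,\varepsilon]^J\times I_N$, with elements $(q,\theta,V)$. All estimates below are uniform on it.

*Step 2: The value generated by $q$.* Put $R_q=\sum_k\delta^kP^kq$. For $\varsigma\in\{\pm1\}^J$, let $O_\varsigma$ be the mass that $q\,d\nu$ gives to the corresponding orthant. By Lemma 5(i), $O_\varsigma\ge c$. Define
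$$b_q(x)=\sum_kw_k\sum_\varsigma O_\varsigma\, e^{a_k\varsigma\cdot x/s}.$$
I claim that
$$R_q(0)\asymp\delta^{k_N},\qquad R_q(x)\ge cR_q(0)(1+|x|^2),\qquad R_q/R_q(0)-b_q\to0, \tag{11}$$
where the convergence is in $C^2$ on bounded sets.

Let $s_k^2=s^2(1-\rho^{2k})$. For bounded $x$, Minkowski's inequality gives
$$P^km(x)\le\big(s_k/s+C\rho^k/\sqrt N\big)^{N-1}\le Ce^{-ca_k^2}.$$
Also $\sqrt N\lambda^{-N}\le Ce^{-ca_k^2}$, since $a_k^2\le N$. Lemma 5(i) therefore gives $P^kq\le Ce^{-ca_k^2}$ on bounded sets.

The same bound holds for derivatives of order at most three. For $k=0$, this follows from Markov's polynomial inequality. For $k\ge1$, it follows from Cauchy's estimates, because $q\ge0$ implies $|P^kq(z)|\le e^{C|\operatorname{Im}z|^2}P^kq(\operatorname{Re}z)$.

For $k\ge1$, the density of $P^k(x,\cdot)$ with respect to $\nu$ is
$$\prod_j(1-\rho^{2k})^{-1/2}\exp\frac{2\rho^kx_jy_j-\rho^{2k}(x_j^2+y_j^2)}{2s_k^2}.$$
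For bounded $x$, it is bounded uniformly in $y$. Under $q\,d\nu$, each $|y_j|/\sqrt N$ tends to $s$ in probability. So, when $k-k_N$ is bounded,
$$P^kq(x)=e^{-Ja_k^2/2}\sum_\varsigma O_\varsigma\, e^{a_k\varsigma\cdot x/s}+o(1).$$
Sum with weights $\delta^{k-k_N}$, using the bound $Ce^{-ca_k^2}$ for domination. This gives the first claim in (11) and uniform convergence in the third. The bound on third derivatives upgrades the convergence to $C^2$.

For the second claim, expand the even power $(\rho^kx+s_kZ)^{N-1}$ and take expectations. All surviving terms are nonnegative, so
$$P^km(x)\ge(s_k/s)^{N-1}\Big[1+\frac{(N-1)\rho^{2k}x^2}{2s_k^2}\Big].$$
At $k=k_N$, the right side is at least $c(1+x^2)$. Since $q\ge c\prod_jm(x_j)$, this completes the proof of (11).

*Step 3: A trial value function.* Set $y_0=y^\circ\mathbf 1+\theta/\sqrt N$ and $\varphi=R_q/R_q(y_0)$. Define
$$\tilde v(x)=V\big[\varphi(x)-\nabla\varphi(y_0)\cdot(x-y_0)\big].$$
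The Hessian of $b_q$ is uniformly positive definite on each bounded set. Use this on a large ball, and the quadratic lower bound in (11) outside it, to obtain
$$\tilde v(x)\ge V+cN|x-y_0|^2\quad\text{for all }x,\qquad\tilde v(y_0)=V. \tag{12}$$

Moreover, $\nabla b_q(0)=d_1(A_j)_j$ and $\nabla^2b_q(0)=d_2A$, where the matrix $A=(A_{jl})$ has unit diagonal. Put $\Sigma=\sigma^2A^{-1}$. For bounded $G\in\mathbb R^J$,
$$\tilde v\big(y^\circ\mathbf 1+G/\sqrt N\big)=V+\tfrac12(G-\theta)'\Sigma^{-1}(G-\theta)+o(1). \tag{13}$$

*Step 4: The projected option value.* Take $v=\tilde v$ in $S$, and let $n_0=\lfloor\sqrt N\rfloor$. For all $S\ge0$,
$$\Big|\log(1+S)-\sum_{n=1}^{n_0}(-1)^{n+1}S^n/n\Big|\le S^{n_0+1}.$$
For a multi-index $\mathbf n$, Gaussian tilting gives
$$\mathbb E[e^{\mathbf n\cdot\xi}f(Z)]=e^{\sigma_\xi^2\|\mathbf n\|_2^2/2}\,\mathbb Ef(Z+\kappa\mathbf n).$$
Hence $\mathbb ES^n$ is a positive combination, of total weight at most $J^ne^{\sigma_\xi^2n^2/2}$, of the integrals
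$$\int e^{\mathbf n\cdot u(y)-n\tilde v(y)}\prod_lk_{y_l-\kappa n_l}(x_l)\,dy,\qquad\sum_l n_l=n. \tag{14}$$

By (12), the exponential in (14) is at most $\exp\{-n(V-C)-cN|y-y_0|^2\}$. For $n\le n_0+1$, this and the bound $|\varrho|\le Ce^{3|G|}$ give
$$\mathbb ES^n\le e^{-n(V-C\sqrt N)},\qquad|\Pi\,\mathbb ES^n|\le e^{-n(V-C\sqrt N)}p_1 .$$
The terms with $2\le n\le n_0$ therefore contribute $o(e^{-V}N^{-J/2})\,p_1$ to $\Pi\mathcal G\tilde v$.

So does the remainder, which is bounded by $e^{-cN^{3/2}}$. Indeed, by Lemma 5(i), any bounded $f$ satisfies
$$|\Pi f|\le(2N)^J\sup|f|\prod_jw(x_j)^{N-1}\le N^{CN}\sup|f|\;p_1 .$$

For $n=1$, substitute $y=y^\circ\mathbf 1+G/\sqrt N$ in (14) and use (12), (13), and Lemma 5(ii). Uniformly in $x\in\mathbb R^J$,
$$\Pi\mathcal G\tilde v(x)=e^{\sigma_\xi^2/2-V}\Big(\frac{2\pi}N\Big)^{J/2}\sqrt{\det\Sigma}\;\sum_je^{\beta_j}p_j(x)\Big[\mathbb E\prod_l\varrho_{jl}(G_l,x_l)+o(1)\Big]. \tag{15}$$
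Here $G\sim N(\theta,\Sigma)$, and each $\varrho_{jl}$ has the form (8).

If $\theta=0$ and $\Sigma=\sigma^2I$, the expectation in (15) factors. Up to $o(1)$, each factor is $ae^{t^2\sigma^2/2}+(1-a)e^{-\sigma^2/2}$, which lies in $[e^{-\bar\sigma^2/2},e^{\bar\sigma^2/2}]$. In general, $(\theta,\Sigma)$ is within $O(\varepsilon)$ of this case. For small $\varepsilon$, each bracket in (15) thus lies between $\frac12e^{-J\bar\sigma^2/2}$ and $2e^{J\bar\sigma^2/2}$.

Define $\mu=\int\Pi\mathcal G\tilde v\,d\nu$ and $\hat q=\Pi\mathcal G\tilde v/\mu$. Then
$$q_0/C_0\le\hat q\le C_0q_0,\qquad\log\mu=JN\log\lambda-V+O(\log N). \tag{16}$$

By Lemma 5(i), the normalized measure $p_j\,d\nu$ concentrates, with equal masses, where $t(x_l)=\varsigma_l\lambda$ for all $l$. Near these points $a=0$. Up to $o(1)$, the orthant masses of $\hat q\,d\nu$ are therefore proportional to
$$\mathbb E\prod_l\big(\cos G_l-\varsigma_l\lambda^{-1}\sin G_l\big).$$
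Expand to first order in $\theta$ and in the off-diagonal entries $\Sigma_{jl}=-\sigma^2A_{jl}(q)+O(\varepsilon^2)$. For $j\ne l$, this gives
$$A_j(\hat q)=-\frac{\theta_j}\lambda+O(\varepsilon^2)+o(1),\qquad A_{jl}(\hat q)=-\frac{\sigma^2}{\lambda^2}A_{jl}(q)+O(\varepsilon^2)+o(1). \tag{17}$$

*Step 5: The fixed point.* Put $\eta=1/(1+\bar\sigma^2)$ and $\hat V=\delta\mu R_q(y_0)$. Consider the continuous map
$$(q,\theta,V)\mapsto\Big((1-\eta)q+\eta\hat q,\ \ \theta+\nabla\varphi(y_0),\ \ V+\log(\hat V/V)\Big),$$
with the last two components projected onto $[-\varepsilon,\varepsilon]^J$ and $I_N$.

Fix $\varepsilon$ small and then take $N$ large. The first component lies in $\mathcal K$ by (16) and (17), because $0\le1-\eta-\eta\sigma^2/\lambda^2\le1-\eta$. Brouwer's theorem gives a fixed point, at which $q=\hat q$.

At this point, (11) and (17) give
$$\nabla\varphi(y_0)=-d_1\theta/\lambda+O(\varepsilon^2)+o(1).$$
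On each face of the cube, the normal component of this vector points strictly inward. Hence $\theta$ is interior and $\nabla\varphi(y_0)=0$.

Likewise, (11) and (16) give $\log(\hat V/V)=JN\log\lambda-V+O(\log N)$. This points inward at both ends of $I_N$. Hence $\hat V=V=JN\log\lambda+O(\log N)$.

It follows that $\tilde v=V\varphi=\delta\mu R_q$, which is (10). By (12), $\tilde v$ has minimum $V$, attained only at $y_0$. Different indices $i$ give different minimizers, so the $K$ solutions are distinct.

Finally, $\tilde v-\Gamma\tilde v=\delta(\Pi-I)\mathcal G\tilde v$. Step 4 writes $\mathcal G\tilde v$ as $Pf$ with $|f|\le1$, plus a function bounded by $e^{-cN^{3/2}}$. Applying (2) one coordinate at a time bounds the residual by $(C/N)^{N/2}$ on bounded sets. Q.E.D.

### A.3. The Lower Bound

Now let $J=1$ and $\gamma=0$. Put $g(z)=\mathbb E\log(1+e^{z-\xi})$, so that
$$\Gamma v=\delta P\big[u+g(v-u)\big].$$
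The function $g$ is convex, with $0<g'<1$ and $z^+\le g(z)\le z^++C$. As a Gaussian convolution, it extends to an entire function.

The next lemma shows that the extrapolation error is infinitely often both large and positive. Its last step adapts the classical proof of Pringsheim's theorem.

**LEMMA 6:** *Let $0<\rho\sigma<1$. Let $\mu$ be a finite measure on $\mathbb R$, and put $M_n=\int_{x>0}x^n\,d\mu$. Suppose that*

(a) $\int e^{ax^2}d\mu<\infty$ *for all* $a<1/(2\sigma^2)$;

(b) $M_n=\sigma^n\sqrt{n!}\,e^{o(n)}$;

(c) $\int_{x<0}|x|^nd\mu=o(M_n)$.

*Then, for every $q\in(0,\rho\sigma)$, we have $\int(\Pi v^*-v^*)\,d\mu>q^N$ for infinitely many $N$.*

PROOF: *Step 1: The size of the coefficients.* Since $v^*=\delta PF$ with $F=u+g(v^*-u)$, the function $v^*$ is entire and
$$|v^*(z)|\le C(1+|z|)e^{\rho^2(\operatorname{Im}z)^2/2}. \tag{18}$$
Let $c_n$ be its Chebyshev coefficients. I claim that
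$$\limsup_n\big(|c_n|(2/h)^n\sqrt{n!}\big)^{1/n}=\rho. \tag{19}$$
The upper bound follows from (18) and (F1) with $a=\sqrt n/\rho$.

Suppose the limit superior were smaller. Since $|T_n(z/h)|\le(2(|z|+h)/h)^n$, summing the series would give $|v^*(z)|\le Ce^{\rho_1^2|z|^2/2}$ for some $\rho_1<\rho$.

Expand $F=\sum F_nHe_n/\sqrt{n!}$ in $L^2(\phi)$. Because $PHe_n(x)=(\rho x)^n$, the Taylor coefficients of $v^*$ are $\delta\rho^nF_n/\sqrt{n!}$. Cauchy's estimates then show that $F_n$ decays geometrically. The generating function of the Hermite polynomials gives
$$|He_n(z)|\le C(n+1)^{1/4}\sqrt{n!}\,e^{\sqrt n|z|}.$$
So $F$, and hence $g\circ(v^*-u)$, is entire of finite order.

The function $g$ is nonconstant and bounded on the negative half-line. By the Phragmén–Lindelöf theorem, its order is at least $1/2$. By (F3), $v^*$ must be a polynomial. Being nonnegative and Lipschitz, it is constant. This contradicts $v^*\ge\delta Pu$ and proves (19).

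*Step 2: Reduction to a series.* Put $m_n=\int T_n(x/h)\,d\mu$. For $|x|\ge h$ we have $|T_n(x/h)|\le(2|x|/h)^n$, and for $x\ge c\sqrt n$ the two sides are comparable. So (b) and (c) give $m_n\asymp(2/h)^nM_n$ for large $n$. Also $M_{n+1}/M_n$ increases to infinity, by log-convexity and (b).

Define
$$\Delta_N=\int(S_Nv^*-v^*)\,d\mu=-\sum_{n\ge N}c_nm_n .$$
By (19), the series $\Delta(z)=\sum\Delta_Nz^N$ has radius of convergence $R=1/(\rho\sigma)>1$.

By aliasing, $\big|\int(\Pi v^*-S_Nv^*)d\mu\big|\le\max_{n<N}|m_n|\sum_{n\ge N}|c_n|$. Use $c_nm_n=\Delta_{n+1}-\Delta_n$ and the growth of $m_n$. If the lemma failed for some $q$, then for all large $N$,
$$\Delta_N^+\le q^N+\epsilon_N\sum_{j\ge0}2^{-j}|\Delta_{N+j}|,\qquad\epsilon_N\to0. \tag{20}$$

*Step 3: Analytic continuation.* The entire function $f(\omega)=\sum c_n\omega^n$ satisfies
$$f(\omega)+f(1/\omega)=2v^*\big(h(\omega+1/\omega)/2\big).$$
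By (18), $|f(\omega)|\le C(1+|\omega|)e^{\rho^2h^2(\operatorname{Im}\omega)^2/8}$. Write $x=h(\omega_x+1/\omega_x)/2$ with $|\omega_x|\ge1$. Then
$$B(z):=\sum_n c_nm_nz^n=\frac12\int\big[f(z\omega_x)+f(z/\omega_x)\big]\,d\mu(x).$$
For $|x|\ge h$, the number $\omega_x$ is real and $|\omega_x|\le2|x|/h$. By (a), the integral is analytic in the strip $|\operatorname{Im}z|<R$. So is $\Delta(z)=(zB(z)-B(1))/(1-z)$. In particular, the Taylor series of $\Delta$ at $1$ has radius at least $R$.

*Step 4: The contradiction.* Put $Q_l=\sum_N\binom Nl|\Delta_N|<\infty$. Use $|\Delta_N|=2\Delta_N^+-\Delta_N$, (20), and $\binom Nl\le\binom{N+j}l$. For large $l$,
$$Q_l\le\frac{|\Delta^{(l)}(1)|}{l!}+2\sum_N\binom Nlq^N+\frac12Q_l .$$
Choose $a$ with $R<1+a<\min(1/q,1+R)$. Then
$$\sum_N|\Delta_N|(1+a)^N=\sum_lQ_la^l<\infty,$$
which contradicts the radius of convergence $R$. Q.E.D.

For a solution $v_N$ of (1), introduce the notation
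$$e_N=v_N-v^*,\qquad f_N=g(v_N-u),\qquad d=f_N-g(v^*-u),\qquad r_N=v_N-\Gamma v_N .$$
Then
$$e_N=\delta Pd+r_N,\qquad r_N=\delta(\Pi-I)Pf_N=(\Pi v^*-v^*)+\delta(\Pi-I)Pd. \tag{21}$$

PROOF OF THEOREM 4(i): Theorem 2 gives the upper bound. For the lower bound, let $D=g'(v^*-u)$, the true probability of waiting. Let $X_k$ be the price process started at zero. Define $\mu$ by
$$\int f\,d\mu=\sum_{k\ge0}\delta^k\,\mathbb E\big[D(X_1)\cdots D(X_k)f(X_k)\big].$$
Convexity gives $d\ge De_N$. Iterating the first identity in (21) then gives
$$e_N(0)\ge\int r_N\,d\mu .$$

The hypotheses of Lemma 6 hold with $\sigma=s$:

- Each $X_k$ is centered Gaussian with variance at most $s^2$. This gives (a) and the upper bound in (b).
- On $[0,\infty)$ we have $D\ge c$. Restricting to positive innovations gives $M_n\ge(c\delta/2)^k\,\mathbb E|X_k|^n$. With $k=\lceil C\log n\rceil$, this is at least $n^{-C}\,\mathbb E|sZ|^n$, which completes (b).
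- Since $v^*$ has Lipschitz constant below $\alpha$, we have $D(y)\le Ce^{-c|y|}$ for $y<0$. Splitting the integral at $-c\sqrt n$ gives (c).

It remains to show that the last term in (21) has $\mu$-integral exponentially smaller than $\lambda^N$. By (7), $|d|\le CNU$. By (2) and (3),
$$|(\Pi-I)Pd|\le CN(1-\chi_1)PU+CN^2(\rho\sqrt2)^NE.$$
The second term has integral at most $CN^2(\rho\sqrt2)^N\lambda^N$.

For the first term, Hölder's inequality with exponent $p>1$ gives, uniformly in $j$ and $k$,
$$\mathbb E\big[(1-\chi_1)(X_k)\,E(X_{k+j})\big]\le C\lambda^N\exp\Big\{\frac N2\Big[\log p-\frac{1-1/p}{\lambda^2}\Big]\Big\}.$$
Since $\lambda<1$, the bracket is negative for $p$ near one. The sums over $j$ and $k$ have geometric weights, so this term is also exponentially smaller than $\lambda^N$. Lemma 6 now gives $\limsup|e_N(0)|^{1/N}\ge\lambda$. Q.E.D.

PROOF OF THEOREM 4(ii): Suppose, to the contrary, that for all large $N$ there are solutions with $|e_N(0)|\le e^{-cN}$. Steps 1–4 show that $v_N$ cannot then have a large positive part far from the box. Step 5 shows that it must have one.

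*Step 1: Two elementary inequalities.* The function
$$\psi(t)=\log t+\tfrac12-\frac{t^2}{2\lambda^2}$$
increases on $(0,1]$ and has a root $t_*\in(e^{-1/2},1)$. Take $\tau_1\in(t_*,1)$ close to $t_*$, and put $Y_1=\tau_1+1/\tau_1$.

Define $\tau(Y)=1$ for $Y\le2$ and $\tau(Y)=\tau_1$ for $Y\ge Y_1$. In between, let $\tau(Y)\le1$ solve $\tau+1/\tau=Y$. Put
$$\eta(Y)=\begin{cases}Y^2/4,&0\le Y\le2,\\[2pt] (Y-\tau(Y))^2/2+\log\tau(Y)+1/2,&Y\ge2.\end{cases}$$

**(A)** *For each $Y\in(0,Y_1]$, there is a $t\in(0,t_*]$ with $\eta(Y)>(Y-t)^2/2+t^2/(2\lambda^2)$.*

If $Y\le t_*/\rho^2$, which is less than 2, take $t=\rho^2Y$. The right side is then $(1-\rho^2)Y^2/2<Y^2/4$.

If $2\le Y\le Y_1$, take $t=t_*$. The claim follows from $\psi(t_*)=0$, because $(Y-t)^2/2+\log t$ increases strictly on $(0,\tau(Y)]$.

On the remaining interval, again take $t=t_*$. The difference of the two sides is concave in $Y$ and positive at both endpoints.

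**(B)** *For $Y\ge Y_1$, we have $\eta(Y)-\log(\rho Y)-1/2\ge cY$.*

The derivative of the left side is bounded below by a positive constant, so it suffices to check positivity at $Y_1$. By continuity, it suffices to do so for $\tau_1=t_*$.

Put $z=t_*^{-2}\in(1,e)$. The equation $\psi(t_*)=0$ reads $\rho^{-2}=1+z-z\log z$. The required inequality becomes
$$(1+z)^2e^{-z}<1+z-z\log z .$$
By concavity, the right side is at least $1+(e-z)/2$. The left side is below one at $z=e$, and its derivative $(1-z^2)e^{-z}$ exceeds $-1/2$. So it is less than $1+(e-z)/2$.

*Step 2: Large values propagate to the origin.* For $Y=|y|/\sqrt N$, put $H(y)=e^{-N\eta(Y)}$. Lemma 1 with radius $\tau(Y)$, together with (5), gives
$$|\Pi k_y-\chi_{\tau(Y)}k_y|\le CNH(y)E. \tag{22}$$
Set $A_N=1+\int f_NH\,dy$. Since $v_N-u=\delta Pu-u+\delta\Pi Pf_N$,
$$\Big|v_N(x)-u(x)-\delta\int\chi_{\tau(Y)}(x)\,k_y(x)f_N(y)\,dy\Big|\le C(1+|x|)+CNA_NE(x). \tag{23}$$

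Say that $(Y,b)$ *occurs* if, along a subsequence, there are unit intervals at distance $(Y+o(1))\sqrt N$ from zero on which $\int f_N\ge A_Ne^{N(b-o(1))}$. I claim that no occurring pair satisfies
$$b_0:=b-\frac{(Y-t)^2}2-\frac{t^2}{2\lambda^2}>0\quad\text{for some }t\in(0,t_*]. \tag{24}$$

Suppose one does. Evaluate (23) on a unit interval at distance $t\sqrt N/\rho$ from zero, on the same side. There $\chi_{\tau(Y)}=1$. Since $f_N\ge0$, the integral is at least
$$A_N\exp\big\{N\big[b_0+t^2/(2\lambda^2)-o(1)\big]\big\}.$$
This dominates the right side of (23), because $\psi(t)\le0$. As $f_N\ge v_N-u$, the pair $\big(t/\rho,\ b_0+t^2/(2\lambda^2)\big)$ occurs.

The new pair satisfies (24) with $\rho t$ in place of $t$ and the same $b_0$. After finitely many repetitions, some occurring pair has $b>Y^2/2$. Then (23) at $x=0$ shows that $v_N(0)$ is unbounded, a contradiction.

*Step 3: Distant values are negligible.* Fix $a\in(0,2)$. By (A), Step 2, and compactness of $[a,Y_1]$, the region $a\le Y\le Y_1$ contributes at most $A_Ne^{-cN}$ to $A_N$.

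For $|x|\ge Y_1\sqrt N$, we have $|t(x)|>1$, so the integral in (23) vanishes. There $f_N\le C(1+|x|)+CNA_NE$. By (B), this region also contributes at most $A_Ne^{-cN}$.

Next, (23) at zero gives $\int f_N\phi\le C+CNA_NE(0)$. Hence
$$A_N\le Ce^{a^2N/4}\big(1+NA_NE(0)\big)+2A_Ne^{-cN}.$$
Since $E(0)\le(C/N)^{N/2}$ and $a$ is arbitrary, $A_N=e^{o(N)}$. Consequently, for every $a>0$,
$$\int_{|y|\ge a\sqrt N}|d|\,H\,dy\ \text{ is exponentially small}. \tag{25}$$

*Step 4: Nearby values are accurate.* For $|t(x)|\le1/2$, (21) and (22) give $|r_N|\le CNA_NE\le e^{-cN}$. In this region, the negative parts satisfy
$$d^-\le e_N^-\le\delta Pd^-+e^{-cN}.$$
Everywhere, $d^-\le g(v^*-u)\le C(1+|x|)$. Integrating against the stationary law gives $(1-\delta)\int d^-\,d\nu\le e^{-cN}$. Hence $\int d^-\phi$ is exponentially small.

So is $\delta\int d(y)\phi(y)\,dy=e_N(0)-r_N(0)$, and therefore so is $\int|d|\phi$. On $|y|\le a\sqrt N$, we have $H\le Ce^{a^2N/4}\phi$. Taking $a$ small and using (25), we obtain
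$$\int|d|\,H\,dy\le e^{-cN}.$$

Now $v_N=\Pi v^*+\delta\Pi Pd$. By (22) and the bound $d^-\le C(1+|x|)$,
$$f_N\ge(v_N-u)^+\ge(\Pi v^*-v^*)^+-C(1+|x|)-e^{-cN}E. \tag{26}$$

*Step 5: The contradiction.* Choose $t_0$ with $t_*<t_0<\min(1,t_*/\rho)$. Apply Lemma 6 to the law $\mu$ of $\sigma|Z|$, where $\sigma=t_0/\rho$. Along a subsequence,
$$\int(\Pi v^*-v^*)^+\,d\mu\ge t_0^Ne^{-o(N)}.$$

By (4), the integrand times the density of $\mu$ has exponential rate at most $\log t+1/2-t^2/(2t_0^2)$ at $t=t(x)$. This rate has its unique maximum, $\log t_0$, at $t=t_0$. So there are unit intervals with $t(x)\to t_0$ on which
$$\int(\Pi v^*-v^*)^+\,dx\ge\exp\big\{N\big(\log t_0+1/2-o(1)\big)\big\}.$$

We have $\log t_0+1/2>0$ and $A_N=e^{o(N)}$. By (26), the pair $(t_0/\rho,\ \log t_0+1/2)$ occurs. It satisfies (24) with $t=\rho t_0$ and $b_0=\psi(t_0)>0$. This contradicts Step 2. Q.E.D.
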